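# Teaching Many States at Once: The Teaching Dimension of Q-Learning under Reward-Only Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many steps a teacher who controls only the rewards needs to install a target policy in an $\epsilon$-greedy Q-learner. Consider episodic MDPs with $S$ states, $A$ actions, horizon $H$, diameter $D$ and minimum transition probability $p$. Zhang et al. (2021) proved the upper bound $O(SAH(p(1-\epsilon))^{-D})$, stated a nearly matching lower bound, and left a tight analysis open. We show that the teaching dimension is polynomially smaller for every fixed $A$ and $\epsilon>0$, so their lower bound is false as stated. The factor $S$ can be replaced by $\sum_{j\le S}j^{-\beta}$, where $\beta=\log_2\big(1+\frac{\epsilon}{(A-1)(1-\epsilon)}\big)$. This is optimal up to an absolute constant for $2D\le S\le 2^D$. For learners bounded away from uniformly random behavior, we determine the teaching dimension up to constants for all $S\ge D+2$.

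## 1 Introduction

A teacher who can only reward and punish must lead the student to a state before teaching it anything there. Zhang, Bharti, Ma, Singla and Zhu (2021) formalized this problem for Q-learning, with four levels of teaching power. Their Level 4 teacher has no control over actions or transitions, which makes it a model of optimal reward shaping. Their algorithm NavTeach handles one state at a time, and it discards an episode when exploration takes the student off the intended path.

These episodes need not be discarded. Two untaught states compete for the teacher's attention only if they require different actions somewhere. In that case, an exploratory move away from one can be a move toward the other. We measure how much a teacher can gain from this. Our contributions are:

1. We give an efficient teacher, BalanceTeach, whose cost is sublinear in $S$. For $A=2$ and $\epsilon=1/3$, the factor $S$ becomes about $S^{0.415}$.
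2. We prove a matching lower bound when $S-D\le 2^D$, uniformly in $\epsilon$ (Theorem 2).
3. We treat all larger state spaces, and show that the teaching dimension eventually stops growing with $S$ (Theorem 6).

**Table 1: Level 4 teaching dimension for $\epsilon\le 1/3$.** Here $n=S-D$ and $c_k=1-\epsilon+\frac{(k-1)\epsilon}{A-1}$. Constants are absolute. The previous upper bound in every row is $O(SAH(p(1-\epsilon))^{-D})$.

| Size | TDim |
|---|---|
| $D\le n\le 2^D$ | $\Theta\big(n^{1-\beta}AH\,(p(1-\epsilon))^{-D}\big)$ |
| $n=k^D$, integer $2\le k\le A$ | $\Theta\big(nAH\,(pc_k)^{-D}\big)$, with power laws in between |
| $n\ge A^D$ | $\Theta\big(H(A/p)^D\,(A+\ln\min\{n/A^D,1/p\})\big)$ |

## 2 Related Work

**Teaching by Reinforcement.** The closest work is Zhang et al. (2021). To our knowledge, their Theorems 7 and 8 are the best previous statements about the Level 4 teaching dimension. We borrow three things from them: the rule for teaching a single state, the use of a breadth-first tree taught from the leaves upward, and the "peacock tree" MDP, which our hard instances generalize. Chuang et al. (2020) compute optimal teachers for particular instances. Zhang et al. (2020) study the same goal as a reward-poisoning attack, also handling target states one by one.

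**Biased Random Walks.** In the model of Azar et al. (1996), a controller chooses each step of a random walk with some probability $\Delta$. Haslegrave, Sauerwald and Sylvester (2020, Theorem 3.1 and Lemma 3.5) show that the controller can raise the probability of an event from $q$ to $q^{1-\Delta}$. Their proof propagates a power-mean inequality through a tree, and our analysis of a single episode follows this idea. We need sharper exponents that depend on the size of the tree. Moreover, our teacher cannot steer for free, since changing the greedy action at a state costs visits to that state.

**Coverage in MDPs.** Al-Marjani, Tirinzoni and Kaufmann (2023) study the number of episodes needed to meet visit requirements when actions are chosen directly. The cost of steering a learner does not arise there.

## 3 Problem Definitions

We use the Level 4 model of Zhang et al. (2021).

**Environment.** Each episode starts at a fixed state $s_0$ and lasts $H$ steps. The *diameter* is the largest distance from $s_0$ to a state in the graph of positive-probability transitions. Let $\mathcal M$ be the family of MDPs with at most $S$ states, $A$ actions, diameter $D$, and all nonzero transition probabilities at least $p$. We assume
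$$A\ge2,\qquad H>D\ge1,\qquad n:=S-D\ge2,\qquad p\in(0,\tfrac12]\cup\{1\}.$$
A minimum transition probability cannot lie in $(\frac12,1)$. The condition $H>D$ is needed for the agent to act at distance $D$. The earlier Level 4 proofs also use a single start state; an arbitrarily rare start state would rule out any bound in these parameters.

**RL agent.** Each row of the Q-table ranks the actions, with ties broken in a fixed order. The agent plays the top, or *greedy*, action with probability $g=1-\epsilon$. It plays each other action with probability $u=\epsilon/(A-1)$. We take $0\le\epsilon\le1-1/A$, which is the full range of standard $\epsilon$-greedy exploration. Thus $u\le 1/A\le g$.

An update changes only the entry that was played. By a suitable reward, the played action can be moved to the top (*promoted*), moved to the bottom (*demoted*), or left in place (*maintained*).

**Teacher.** The teacher knows the MDP, the update rule and the Q-table, and may randomize. It chooses each reward after seeing the transition. Teaching ends when the target action $\pi^\dagger(s)$ is greedy at every state $s$.

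**Definition 1.** The *teaching dimension* $\mathrm{TDim}$ is the supremum, over $M\in\mathcal M$, initial tables $Q_0$ and targets $\pi^\dagger$, of the optimal expected number of teaching steps.

**Lemma 1** (Zhang et al. 2021, Lemma 2). *Fix a state and an action $a$. Suppose the teacher promotes $a$ when it is played and demotes every other played action. From any ranking, $a$ becomes greedy after at most $A-1$ visits in expectation.*

Indeed, with $x$ actions above $a$, the expectation satisfies $(g+xu)T(x)=1+(g+(x-1)u)T(x-1)$. Hence $T(x)=x/(g+xu)\le A-1$.

**Notation.** All constants, including $c$, $C$ and those hidden in $O,\Omega,\Theta$, are absolute. Put
$$\Delta=g-u,\qquad c_k=\Delta+ku,\qquad B=A/p,\qquad G_\theta(x)=\sum_{1\le j\le x}j^{-\theta}.$$
The number $c_k$ is the largest probability the agent can give to a set of $k$ actions. We have $c_1=g$, $c_A=1$ and $\beta=\log_2(c_2/c_1)\in[0,1]$. For integers $m\ge1$ and $0\le\theta\le1$,
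$$m^{1-\theta}\le G_\theta(m)\le m^{1-\theta}\min\Big\{\frac1{1-\theta},\,1+\ln m\Big\}.\tag{1}$$

## 4 Teaching on Deep MDPs

**Theorem 2.** *For a Level 4 teacher and any learner as above,*
$$\mathrm{TDim}=O\Big(AH\Big[(pg)^{-D}G_\beta(n)+\sum_{d=0}^D(pg)^{-d}\Big]\Big),$$
*and this bound is tight whenever $n\le2^D$. In particular,*
$$\mathrm{TDim}=O\Big(AH\Big(\frac1{p(1-\epsilon)}\Big)^{D}\sum_{j=1}^Sj^{-\beta}\Big)$$
*for all $S$, and this is tight for $2D\le S\le2^D$.*

### 4.1 Lower Bound

A *fan* with profile $(k_1,\dots,k_D)$ is a tree of depth $D$ together with an absorbing state $\bot$. A state at depth $d-1$ has $k_d$ *live* actions. Each live action leads to its own child with probability $p$, and to $\bot$ otherwise. All other actions, including all actions at leaves, lead to $\bot$. At each leaf, $Q_0$ ranks the target strictly last. If $k_1<A$ or $p<1$, the diameter is $D$.

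Fix a teacher, and let $K$ be the number of episodes it begins. We may assume $\mathbb EK<\infty$. We use two facts.

**(F1)** Given the past, an episode reaches depth $d$ with probability at most $p^d\prod_{i\le d}c_{k_i}$. So the expected total number of arrivals at depth $d$ is at most this quantity times $\mathbb EK$.

**(F2)** Suppose $a$ is initially last at $v$, and teaching cannot end before $a$ has been played or has become greedy there. Then the expected number of visits to $v$ that precede every play of $a$ is at least $(A-1)/2$.

To prove (F2), suppose the first $t-1\le A-2$ visits missed $a$. Some action above $a$ is then unplayed, so $a$ is not greedy. A $t$-th visit must occur, and it misses $a$ with probability $1-u$. The expectation is therefore at least
$$\sum_{t=1}^{A-1}(1-u)^t\ge\sum_{t=1}^{A-1}\Big(1-\frac tA\Big)=\frac{A-1}2.$$

Applying (F2) at every leaf and then (F1) gives, for any fan,
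$$\mathbb EK\ge\frac A4\,p^{-D}\prod_{d=1}^D\frac{k_d}{c_{k_d}}.\tag{2}$$

*Proof of the lower bound in Theorem 2.* Each term has its own instance.

**The chain.** Take the profile $(1,\dots,1)$, which uses $D+2$ states, and rank every live action last. Consider a visit to depth $d<D$ that precedes the first play of the live action there. The agent must return to depth $d$, which takes at least $(pg)^{-d}$ further episodes in expectation.

These waiting periods are disjoint, because depth $d+1$ is not reached until the live action at depth $d$ has been played. By (F2),
$$\mathbb E[K-1]\ge\frac{A-1}2\sum_{d<D}(pg)^{-d}.\tag{3}$$
Teaching takes at least $H(K-1)$ steps, so $\mathrm{TDim}\ge H/2$. Consequently, if some instance forces $\mathbb EK\ge x$, then $Hx\le \mathrm{TDim}+H\le3\,\mathrm{TDim}$. From now on it suffices to count episodes.

**The binary fan.** Let $n\le 2^D$ and $h=\lfloor\log_2(n/2)\rfloor\le D-1$. Take $D-h$ ones followed by $h$ twos. This fan has $D-h+2^{h+1}\le S$ states, and $2^h>n/4$. By (2),
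$$\mathbb EK\ge \frac A{16}(pg)^{-D}n^{1-\beta}.$$
This covers the term $d=D$ missing from (3). By (1), it also finishes the proof if $\beta\le1/2$.

Suppose $\beta>1/2$. Then $u/g>\sqrt2-1$, so $g<3/A$. Let $r=\min\{h,\lfloor1/(1-\beta)\rfloor\}$, with $r=h$ if $\beta=1$. At each leaf, mark the target and one other action. Call the leaf *touched* once a marked action has been played there. Every leaf must be touched.

Fix a state at depth $D-r$. While $j$ of its $2^r$ leaves are untouched, an arrival at this state touches a new leaf with probability at most $2gj(pg)^r$. It therefore needs at least $G_1(2^r)/(2g(pg)^r)$ arrivals in expectation. There are $2^{h-r}$ such states, and an episode reaches their depth with probability at most $(pg)^{D-r}2^{\beta(h-r)}$. Hence
$$\mathbb EK\ge\frac{G_1(2^r)}{2g}\,(pg)^{-D}\,2^{(1-\beta)(h-r)}.$$
We have $2^{(1-\beta)r}\le2$ and $G_1(2^r)\ge\frac{r+1}2\ge\frac16\min\{\frac1{1-\beta},1+\ln n\}$. By (1), $\mathbb EK=\Omega(A(pg)^{-D}G_\beta(n))$. ∎

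### 4.2 Upper Bound

Fix a breadth-first tree rooted at $s_0$, and write $d(v)$ for the depth of $v$. Give each child $w$ of $v$ a *label* $a(w)$ with $P(w\mid v,a(w))\ge p$. At most $1/p$ children of a state share a label.

A visit is *regular* if every earlier transition of the episode went from a state to one of its children, using that child's label. All our teachers maintain at visits that are not regular.

We would like each greedy action to point toward the most unfinished leaves. Tracking this exactly could require too much re-teaching, so we compare rounded square roots of the leaf counts.

> **Algorithm 1: BalanceTeach.** Let $U$ be the whole tree, and repeat:
>
> 1. While some leaf $v$ of $U$ has greedy action $\pi^\dagger(v)$, delete it. Stop if $U$ is empty.
> 2. Let $\ell(v)$ be the number of leaves of $U$ in the subtree of $v$. Let $\ell(v,a)$ be the sum of $\ell(w)$ over the children $w\in U$ of $v$ with label $a$.
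> 3. At a leaf of $U$, set $\sigma(v)=\pi^\dagger(v)$. Elsewhere in $U$, let $\sigma(v)$ be the first action, in a fixed order, that maximizes $\lceil\sqrt{\ell(v,a)}\,\rceil$. Call $v\in U$ *busy* if $\sigma(v)$ is not greedy.
> 4. Run one episode. Its first regular visit to a busy state $v$, if any, is a *hit*. At the hit, apply the rule of Lemma 1 to the action $\sigma(v)$. Maintain at all other steps.

Rankings at deleted states never change, so the target is installed when the algorithm stops. The counts $\ell(v)$ and $\ell(v,a)$ never increase. We write $L=\ell(s_0)$.

Call $(\theta,\lambda)$ *admissible* if $0\le\theta\le1$, $\lambda>0$, and $c_j\ge\lambda j^\theta$ for $j=1,\dots,A$. For such a pair put $\rho=p\lambda$. The case $j=A$ gives $\rho\le p$ and $\rho\le B^{-\theta}\le2^{-\theta}$. Therefore
$$\sum_{d=0}^D\rho^{-d}\le\rho^{-D}\sum_{i=0}^D2^{-i\theta}\le\rho^{-D}G_\theta(D+1).\tag{4}$$

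For $1\le k<A$, define
$$\theta_k=\frac{\ln(c_{k+1}/c_k)}{\ln((k+1)/k)},\qquad\lambda_k=c_kk^{-\theta_k}.$$
The function $x\mapsto\ln(\Delta+ue^x)$ is convex and nondecreasing, and its slope at $\ln A$ is $1-\Delta$. Outside a chord's interval, a convex function lies above the extended chord. So $(\theta_k,\lambda_k)$ is admissible and $\theta_k\le1-\Delta$. Note that $(\theta_1,\lambda_1)=(\beta,g)$.

The first lemma gives a potential that absorbs the rounding, so that no error accumulates along a path.

**Lemma 3.** *Let $(\theta,\lambda)$ be admissible with $\theta>0$, and let $F(x)=(x+8\sqrt x)^\theta$. Let $\ell_1,\dots,\ell_A$ be nonnegative integers, not all zero, and let $\sigma$ maximize $\lceil\sqrt{\ell_a}\,\rceil$. Then*
$$gF(\ell_\sigma)+u\sum_{a\ne\sigma}F(\ell_a)\ge\lambda F\Big(\sum_a\ell_a\Big).$$

*Proof.* Put $\psi(x)=x+8\sqrt x$, $m=\ell_\sigma\ge1$ and $r=\lceil\sqrt m\,\rceil$. Since $m\ge(r-1)^2+1$, every $a$ satisfies
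$$\ell_a\le r^2\le\min\{m+2\sqrt m,\ 2m\}.$$
Suppose $k$ entries are at least $m$, and let $X$ be their sum. One of them equals $m$, so
$$\psi(X)\le km+\big(2(k-1)+8\sqrt{2k-1}\big)\sqrt m\le k\psi(m).$$
The last inequality is equivalent to $(9k-17)(k-1)\ge0$, which holds for integers $k\geq 1$. As $\psi$ is subadditive,
$$\psi\Big(\sum_a\ell_a\Big)\le\sum_a\psi(\min\{\ell_a,m\}).\tag{5}$$

Sort the numbers $F(\min\{\ell_a,m\})$ as $x_1\ge\dots\ge x_A$, with $\sigma$ first, and put $x_{A+1}=0$. Let $e_j$ be the vector whose first $j$ entries are one and whose other entries are zero. Then $x=\sum_j(x_j-x_{j+1})e_j$ and $\|e_j\|_{1/\theta}=j^\theta$. The left side of the lemma is at least
$$\sum_j(x_j-x_{j+1})c_j\ \ge\ \lambda\sum_j(x_j-x_{j+1})\|e_j\|_{1/\theta}\ \ge\ \lambda\|x\|_{1/\theta}.$$
By (5), this is at least $\lambda F(\sum_a\ell_a)$. ∎

The second lemma shows that re-teaching is rare. It uses the heavy–light counting of Sleator and Tarjan (1983).

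**Lemma 4.** *Condition on the history up to the start of an episode in which $U$ has $L$ leaves. There are numbers $R_v\ge0$ with $\sum_vR_v\le7L$ such that the expected number of future hits at each $v\in U$ is at most $2A(1+R_v)$.*

*Proof.* At each internal state $v$, call one action maximizing $\ell(v,a)$ *heavy* and the others *light*. Let $R_v$ be the sum of $\lceil\sqrt{\ell(v,a)}\,\rceil$ over the light actions. At leaves let $R_v=0$.

If a light pair $(v',a')$ lies below a pair $(v,a)$, then $\ell(v,a)\ge\ell(v')\ge2\ell(v',a')$. So the light pairs with counts in $[2^i,2^{i+1})$ have disjoint sets of leaves, and there are at most $L/2^i$ of them. Each contributes at most $2^{1+i/2}$. Summing over $i$ gives $\sum_vR_v\le7L$.

While $v$ is internal, $\sigma(v)$ leaves an action $a$ only when $\lceil\sqrt{\ell(v,a)}\,\rceil$ drops. Consider the maximal periods during which $\sigma(v)$ is constant. At most $R_v$ of them use light actions, so at most $R_v+1$ use the heavy action. There is one more period after $v$ becomes a leaf.

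Only hits change the ranking at $v$, and whether a visit is a hit is decided before the action is drawn. By Lemma 1, each period contains at most $A-1$ hits in conditional expectation. ∎

**Proposition 5.** *For every admissible pair, BalanceTeach satisfies the following.*

*(i) If $\rho<1$, then from any configuration with $L_0$ leaves the expected number of remaining episodes is $O\big(A\rho^{-D}G_\theta(L_0)/(1-\rho)\big)$.*

*(ii) The expected total number of episodes is $O\big(A\rho^{-D}G_\theta(n)+A\sum_{d=0}^D\rho^{-d}\big)$.*

*Proof.* We may assume $\theta>0$. The algorithm does not depend on the pair, so the case $\theta=0$ follows by using $(\theta',\lambda A^{-\theta'})$ and letting $\theta'\to0$.

**Pricing an episode.** If an episode hits $v$, give it the price
$$Y=\rho^{-d(v)}F(\ell(v))/F(L),$$
using the counts at its start. If it has no hit, let $Y=0$. We claim that $\mathbb E[Y\mid\text{past}]\ge1$.

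We show by induction from the leaves that, given a regular arrival at $v\in U$ with no earlier hit, the expectation of $F(L)Y$ is at least $\rho^{-d(v)}F(\ell(v))$. Equality holds at busy states, which include all leaves. At any other state, $\sigma(v)$ is greedy. By induction and subadditivity of $F$, the expectation is at least
$$p\rho^{-d(v)-1}\Big[gF(\ell(v,\sigma(v)))+u\sum_{a\ne\sigma(v)}F(\ell(v,a))\Big].$$
Lemma 3 completes the induction, and the case $v=s_0$ is the claim.

Thus, for any set of episodes whose membership is decided before they start, the expected size is at most the expected total price.

Each state has at most $B$ children, so $\ell(v)\le B^{D-d(v)}$ and $\rho^{D-d(v)}\ell(v)^\theta\le1$. Also $x^\theta\le F(x)\le9x^\theta$ for $x\ge1$. A hit at $v$ therefore satisfies both
$$Y\le\rho^{-d(v)}\qquad\text{and}\qquad Y\le9\rho^{-D}L^{-\theta}\min\{1,\ \rho^{D-d(v)}\ell(v)\}.\tag{6}$$

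**Part (i).** Consider the episodes that start with $2^i\le L<2^{i+1}$, and apply Lemma 4 at the first of them. At that time, the counts $\ell(v)$ at any one depth sum to less than $2^{i+1}$. By (6), the expected number of these episodes is at most
$$18A\rho^{-D}2^{-i\theta}\Big(\sum_v\rho^{D-d(v)}\ell(v)+\sum_vR_v\Big)\le36A\rho^{-D}2^{i(1-\theta)}\Big(\frac1{1-\rho}+7\Big).$$
Now sum over $i$, using $\sum_{2^i\le L_0}2^{i(1-\theta)}\le2G_\theta(L_0)$.

**Part (ii).** Fix a path of length $D$ from the root. Fewer than $n$ states lie off it, so $L\le n$.

First consider the episodes with $L>\theta^2n$. Since $\theta^{-2\theta}\le e^{2/e}$, their prices are at most $19\rho^{-D}n^{-\theta}$. By Lemma 4 and (6), their expected number is at most
$$\sum_v2A(1+R_v)\min\{\rho^{-d(v)},19\rho^{-D}n^{-\theta}\}\le2A\sum_{d=0}^D\rho^{-d}+O(A\rho^{-D}n^{1-\theta}).$$
Here we used the first entry of the minimum for the summand $1$ at states on the path, and the second entry everywhere else. By (1), the last term is within the claimed bound.

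Next, $1-\rho\ge1-2^{-\theta}\ge\theta/2$. By (i), the remaining episodes number $O(A\rho^{-D}G_\theta(\theta^2n)/\theta)$ in expectation. This suffices if $\theta\ge1/2$. If $\theta<1/2$, then
$$G_\theta(\theta^2n)\le2(\theta^2n)^{1-\theta}\le2\theta\, G_\theta(n),$$
which also suffices. ∎

*Proof of the upper bound in Theorem 2.* Apply Proposition 5(ii) to the pair $(\beta,g)$ and multiply by $H$. The second form of the bound follows from (4). It is tight in the stated range because $G_\beta(S)\le2G_\beta(n)$ when $S\ge2D$. ∎

## 5 Teaching on MDPs of Any Size

When $n>2^D$, a hard instance must use more than two live actions per state, and exploration helps the teacher even more. Define
$$V(x)=\begin{cases}\lambda_k^{-D}x^{1-\theta_k}&\text{if }k^D\le x\le(k+1)^D,\quad1\le k<A,\\ A^D&\text{if }x\ge A^D.\end{cases}$$
This is the continuous piecewise power law with $V(k^D)=(k/c_k)^D$. It is nondecreasing, and $V(x)/x$ is nonincreasing. Write $\ln_+x=\max\{0,\ln x\}$.

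**Theorem 6.** *Let*
$$\Psi=Ap^{-D}V(n)+A\sum_{d=0}^D(pg)^{-d}+\Big(\frac Ap\Big)^D\ln_+\min\Big\{\frac n{A^D},\frac1p\Big\}.$$
*For a Level 4 teacher and any learner as above,*
$$c\,H\Psi\ \le\ \mathrm{TDim}\ \le\ C\min\{1/\Delta,\ \ln S\}\,H\Psi.$$
*In particular, $\mathrm{TDim}=\Theta(H\Psi)$ for $\epsilon\le1/3$, since then $\Delta\ge1/3$.*

For $n\ge D$, (1) and (4) show that the middle term of $\Psi$ is at most $2/\Delta$ times the first. This gives Table 1.

The largest state spaces require two more teachers, which we describe and analyze in the appendix.

**Proposition 7.** *Suppose $p\le1/2$, $\Delta>0$ and $S\ge A^D$. Each of the following bounds on the expected number of episodes is achieved by some teacher:*

*(a) $O\big(B^D(A+\ln(S/A^D))/\Delta\big)$;*

*(b) $O\big(B^D(A+\ln(1/p))/\Delta\big)$.*

*Proof of Theorem 6.* **Lower bound.** Put $x=\min\{n,A^D\}/2$. Choose $1\le k<A$ with $k^D\le x<(k+1)^D$. Then choose the largest $h$ with
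$$N:=k^{D-h}(k+1)^h\le x.$$
We have $h<D$ and $N>x/2$. Take the fan whose profile is $D-h$ copies of $k$ followed by $h$ copies of $k+1$. It has at most $D+2N\le S$ states. The product in (2) equals $V(N)\ge V(n)/4$, which gives the first term of $\Psi$.

The second term follows from (3) and the bound $V(n)\ge g^{-D}$.

For the third term, let $z=\min\{n/A^D,1/p\}$. If $z<2$, this term is dominated by the first. Otherwise put $b=\lfloor z\rfloor-1$. Modify the fan $(A,\dots,A)$ so that each action at depth $D-1$ leads to $b$ leaves of its own, each with probability $p$. The remaining probability $1-bp\ge p$ goes to $\bot$. This MDP has at most $(b+1)A^D\le S$ states.

Every leaf must be visited. By the coupon-collector calculation, each of the $A^D$ state–action pairs at depth $D-1$ must be played at least $G_1(b)/p$ times in expectation. By (F1),
$$\mathbb EK\ge B^DG_1(b)\ge B^D\ln\lfloor z\rfloor\ge\tfrac12B^D\ln z.$$

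**Upper bound for $n\le A^D$.** Choose $k<A$ with $k^D\le n\le(k+1)^D$, and apply Proposition 5(ii) to $(\theta_k,\lambda_k)$. By (1) and $\theta_k\le1-\Delta$,
$$\rho^{-D}G_{\theta_k}(n)\le p^{-D}V(n)\min\{1/\Delta,\ 1+\ln n\}.$$
If $k=1$, the remaining sum in Proposition 5(ii) is the middle term of $\Psi$. If $k\ge2$, then $n\ge D+1$, and (4) absorbs that sum.

**Upper bound for $n>A^D$.** The pair $(1,1/A)$ is admissible. With (4), it gives $O(AB^D\ln S)$ episodes, which proves the bound with the factor $\ln S$.

For the factor $1/\Delta$, first let $p=1$. The MDP then has fewer than $2A^D$ states. Apply Proposition 5(ii) with $2A^D$ in place of $n$, using $\theta=\theta_{A-1}$ and $\lambda=\lambda_{A-1}=A^{-\theta}$. By (1) and (4), the result is $O(A\cdot A^D/\Delta)$.

If $p\le1/2$, use the better bound in Proposition 7, noting that $S\le2n$. ∎

## 6 Sample Efficiencies of Sequential and Parallel Teaching

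Theorem 7 of Zhang et al. (2021) states that $\mathrm{TDim}=\Omega((S-D)AH(pg)^{-D})$, which contradicts Theorem 2. Their proof adds up the waiting times of the individual leaves of a binary fan. These waits overlap, because an episode aimed at one leaf may reach another.

The discrepancy can be checked without our algorithms. Let $A=2$ and $\epsilon=1/2$, so that actions are uniform regardless of the Q-table. Each state is visited in each episode with probability at least $(p/2)^D$, and one visit suffices to teach it. A union bound gives $O(H(2/p)^D\ln S)$ expected steps, whereas the stated lower bound is linear in $S-D$.

Their lower bound is correct for $\epsilon=0$ and $n\le A^D$, where $V(n)=n$. Our improvement does not apply to the worst case at Level 3, where the teacher selects the transitions and many leaves can lie behind a single action at no cost.

## 7 Conclusion and Discussions

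We determined the Level 4 teaching dimension up to absolute constants when $S-D\le2^D$. For all larger $S$, we determined it up to a factor $O(\min\{1/\Delta,\ln S\})$. We close with three observations.

1. **Exploration hurts along depth and helps across breadth.** It costs a factor $(1-\epsilon)^{-D}$, but on deep MDPs it saves a factor of about $S^\beta$. The exponent $\beta$ is largest when there are few actions and exploration is frequent.
2. **The dependence on $S$ saturates.** For fixed $\Delta>0$, allowing more than about $A^D/p$ states changes the teaching dimension by only a constant factor.
3. **Nearly uniform learners on shallow MDPs remain open.** When $S-D>2^D$ and $\Delta\to0$, our bounds can differ by a logarithmic factor. We also did not treat $\epsilon>1-1/A$, where the greedy action is the least likely one.

## Appendix A. Large State Spaces: Algorithms and Proofs

We assume the hypotheses of Proposition 7. All visits and plays counted below are regular.

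We use the stack representation of Diaconis and Fulton (1991). Each state has an independent sequence of random seeds, one per visit, that determines the agent's action and the teacher's coin. Each state–action pair has an independent sequence of next states, one per play. In both algorithms below, the number of visits needed to complete a task in a subtree depends only on the stacks in that subtree. It is therefore independent of the stacks above it.

### A.1 Waiting Times

For $y>0$, write $[X]_y=y\ln\mathbb Ee^{X/y}$. This quantity is at least $\mathbb EX$, is nonincreasing in $y$, and is additive over independent variables. Bounding a maximum by a sum gives
$$\Big[\max_{i\le k}X_i\Big]_y\le\max_i[X_i]_y+y\ln k.\tag{7}$$

**Lemma 8.** *Let $\xi_1,\xi_2,\dots\in[0,1]$ be i.i.d. with mean at least $q>0$, and independent of $X\ge0$. Let $\tau$ be the first $t\ge0$ with $\sum_{i\le t}\xi_i\ge X$. For $y'=(y+1)/q$,*
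$$\frac{[\tau]_{y'}}{y'}\le\frac{[X]_y+1}{y}.$$

*Proof.* By convexity, $\mathbb Ee^{-\xi_i/y}\le1-q(1-e^{-1/y})\le e^{-1/y'}$. Given $X$, the process $\exp(t/y'-\sum_{i\le t}\xi_i/y)$ is therefore a nonnegative supermartingale. Stop it at $\tau$, use $\sum_{i\le\tau}\xi_i\le X+1$, and average over $X$. ∎

To *rotate* a state, the teacher demotes each greedy play with probability $\Delta/g$ and otherwise maintains. This is a noisy form of the rotor-router of Priezzhev et al. (1996). Equivalently, each visit is a *turn* with probability $\Delta$, in which the greedy action is played and demoted. At the other visits, a uniform action is played and maintained.

Lemma 8 bounds three kinds of waits:

- **(W1)** the visits to a state needed for $X$ greedy plays, with $q=g$;
- **(W2)** the plays of $a(w)$ at the parent of $w$ needed for $X$ visits to $w$, with $q=p$;
- **(W3)** the visits to a rotating state needed for $X$ plays of a given action $a$, with $q=1/A$.

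For (W3), let $\xi_i=1/A$ at a turn. At any other visit, let $\xi_i$ indicate whether $a$ is played. These variables are i.i.d. with mean $1/A$. Turns cycle through all actions, so the number of plays of $a$ exceeds $\sum_i\xi_i-1$. It has therefore reached the integer $X$ by time $\tau$.

### A.2 Proof of Proposition 7(a)

> **Algorithm 2: Sweep, then balance.** For $d=D,D-1,\dots,0$, run
> $$K_d=\big\lceil4B^d\,(A+1+\ln(S/A^D))/g\big\rceil$$
> episodes. In them, rotate the states of depth less than $d$, demote every greedy play of a non-target action at depth $d$, and otherwise maintain. After the last sweep, run BalanceTeach.

Fix a state $w$ at depth $d$, and condition on the start of sweep $d$. Its target is greedy after at most $A-1$ greedy plays. Let $N$ be the number of episodes of this sweep that would be needed for these plays.

Start with $X=A-1$ and $y=1$. Apply (W1), and then apply (W2) and (W3) alternately along the path to the root. After (W1), the scale is $2/g$ and the logarithm of the exponential moment is at most $A$.

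Every later step has $q\le1/2$, so it at least doubles the scale. The additions $1/y$ in Lemma 8 therefore total at most $1$. Iterating $y\mapsto(y+1)/q$ gives a final scale of at most $B^d(2/g+2)\le4B^d/g$. By Markov's inequality,
$$\Pr(N>K_d)\le\exp\Big(A+1-\frac{gK_d}{4B^d}\Big)\le\frac{A^D}S.$$
Later sweeps do not change the ranking at $w$. So the number $Z$ of states with a wrong greedy action after all sweeps satisfies $\mathbb EZ\le A^D$.

After its first pruning, BalanceTeach has at most $Z$ leaves. Apply Proposition 5(i) with $\theta=\theta_{A-1}$ and $\lambda=A^{-\theta}$, noting that $\rho\le p\le1/2$. By (1) and Jensen's inequality, the expected number of remaining episodes is
$$O\big(Ap^{-D}A^{\theta D}\,\mathbb E[Z^{1-\theta}]/\Delta\big)=O(AB^D/\Delta).$$
Finally, $\sum_dK_d=O(B^D(A+\ln(S/A^D))/g)$ and $g\ge\Delta$. ∎

### A.3 Proof of Proposition 7(b)

Set $y_0=2/g$ and $\mu_0=2A/g$. For $h\ge0$, define
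$$x_h=\frac{y_h+1}p,\qquad m_h=\Big\lceil\frac{(1+1/y_h)(\mu_h+1)}p+x_h\ln\frac1p\Big\rceil,$$
$$y_{h+1}=\frac{x_h+1}g+A2^{h+1},\qquad\mu_{h+1}=A(1+2^{-h})(m_h+1)+A2^{h+1}\ln A+\frac{3Ax_h}g.$$

> **Algorithm 3: Rotate, then finish.** Every state follows these rules at its own visits.
>
> 1. A state at depth $D-h-1$ rotates until each action has been played at least $m_h$ times. States at depth $D$ skip this phase.
> 2. Afterwards, demote a greedy play of $a$ if all children with label $a$ are finished. Maintain all other plays.
> 3. Between episodes, working from the leaves upward, declare a state *finished* if its first phase is over, its children are finished, and its target is greedy. From then on, always maintain there.

Let $N_v$ be the number of visits to $v$ until it is finished. We claim that $[N_v]_{y_h}\le\mu_h$ whenever $d(v)=D-h$. For $h=0$, this is (W1) with $X=A-1$ and $y=1$.

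Now let $v$ have depth $D-h-1$, and write $x=x_h$ and $m=m_h$. Let $M_a$ be the number of plays of $a$ at $v$ needed to finish all children with label $a$. The variables $M_a$ are independent of each other and of the seeds at $v$.

At most $1/p$ children share a label. By induction, (W2) and (7), we get $[M_a]_x\le m$. It follows that $[(M_a-m)_+]_x\le x\ln2$.

**First phase.** Let $\tau$ be its length. Apply (W3) with $y=2^h$, and then (7), to get
$$[\tau]_{A(2^h+1)}\le A(1+2^{-h})(m+1)+A2^{h+1}\ln A.$$

**Second phase.** At most $(M_a-m)_+$ greedy plays of each action $a$ are maintained. The first $A$ demotions cycle through all actions, and by then all children are finished. At most $A-1$ further demotions make the target greedy. So the phase ends within
$$R=2A+\sum_a(M_a-m)_+$$
greedy plays. Since $x\ge6$, we have $[R]_x+1\le2A+Ax\ln2+1\le2Ax$.

Given $\tau$ and all the $M_a$, the later indicators of greedy plays are i.i.d. with mean $g$. Hence the wait $\tau'$ for $R$ greedy plays is independent of $\tau$. By (W1),
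$$[\tau']_{(x+1)/g}\le3Ax/g.$$
Both scales are at most $y_{h+1}$, and $N_v\le\tau+\tau'$. This proves the claim.

**Solving the recursion.** Put $z_h=y_h/B^h$. Since $p\le1/2$, $B\ge4$ and $Ag\ge1$,
$$z_{h+1}\le\frac{z_h}{Ag}+3\cdot2^{-h}.$$
Using $g-1/A=\Delta(1-1/A)\ge\Delta/2$, we obtain
$$\sum_hz_h\le\frac{2+6g}{g-1/A}\le\frac{16}\Delta.$$
Also $y_h\ge2^{h+1}$, $x_h\le2y_h/p$ and $1/g\le A$. The definition of $\mu_{h+1}$ therefore gives
$$\frac{\mu_{h+1}}{B^{h+1}}\le(1+2^{-h})^2\,\frac{\mu_h}{B^h}+Cz_h\Big(A+\ln\frac1p\Big).$$
The product $\prod_h(1+2^{-h})^2$ is at most $e^4$, and $\mu_0\le2A/\Delta$. Hence the expected number of episodes is
$$\mathbb EN_{s_0}\le\mu_D=O\big(B^D(A+\ln(1/p))/\Delta\big).\qquad∎$$
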